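\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm,geometry}
\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}{Lemma}[section]
\newtheorem{prop}{Proposition}[section]
\newtheorem{cor}{Corollary}[section]
\newtheorem{mydef}{Definition}[section]
\theoremstyle{definition}
\newtheorem{rem}{Remark}[section]
\newtheorem{ex}{Example}[section]
\numberwithin{equation}{section}
\newcommand{\R}{\mathbb{R}}
\newcommand{\N}{\mathbb{N}}
\newcommand{\CC}{\mathbb{C}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Ci}{\mathrm{i}}
\newcommand{\Sch}{\mathcal{S}}
\newcommand{\PSO}{\mathrm{PSO}}
\newcommand{\Sol}{\mathrm{Sol}}

\begin{document}
\title{\bf Characterising polynomial Stein operators: from the whole ideal to a single operator}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The polynomial Stein operators of a probability law on $\R^d$ form a right ideal of the Weyl algebra. This ideal need not be principal, and its elements need not characterise the law. In this paper, we ask whether one element can carry as much information about the law as the whole ideal, and we show that for Schwartz test functions the answer is yes. In every dimension, an explicit twisted sum of squares of generators imposes exactly the same constraint on tempered distributions as the ideal does. Hence a law has a characterising polynomial Stein operator if and only if its polynomial Stein operators characterise it jointly. The construction at most doubles the total degree, which is optimal for general right ideals when $d\ge2$. On the real line we prove more: the operators of order at most $T$ can be replaced by a single one of order at most $T$, whose range on the Schwartz class is the sum of all their ranges. The same holds with the degree of the coefficients in place of the order. As applications, we determine which densities on the line with a first order polynomial Stein operator have a characterising one, and its least order. We also show that this least order is four for the third Hermite polynomial of a standard Gaussian variable.
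\end{abstract}

\section{Introduction}

We start from two definitions of Azmoodeh, Gasbarra and Gaunt \cite{AGG22}, which we state for random vectors and for families of operators. Let $A_d$ be the Weyl algebra of linear differential operators on $\R^d$ with real polynomial coefficients, and let $\Sch=\Sch(\R^d)$ be the class of real Schwartz functions.

\begin{mydef}[\textbf{Polynomial Stein operators}]
Let $X$ be a random vector in $\R^d$. An operator $S\in A_d$ is a \textbf{polynomial Stein operator} for $X$ if $\E[Sf(X)]=0$ for all $f\in\Sch$. The set of these operators is denoted by $\PSO(X)$, and the subset of those of order at most $T$ by $\PSO_T(X)$.
\end{mydef}

\begin{mydef}[\textbf{Characterising families}]\label{def:char}
A family $\Lambda\subseteq\PSO(X)$ \textbf{characterises} $X$ if every random vector $Y$ with $\Lambda\subseteq\PSO(Y)$ has the law of $X$. An operator $S$ is \textbf{characterising} if $\{S\}$ characterises $X$.
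\end{mydef}

Stein's method \cite{Ste72} grew out of the fact that the single operator $\partial-x$ characterises $N\sim N(0,1)$. For other targets there are systematic ways of producing Stein operators, such as the density method \cite{LRS17} and the algorithm of \cite{AGG23a}. Whether a higher order operator characterises its target has mostly been decided one case at a time. The closest work is \cite{AGG23b}, which treats operators with linear coefficients, many with quadratic coefficients, and particular operators for $H_p(N)$, $3\le p\le8$, where $H_p$ is the $p$th Hermite polynomial. Its method requires moment assumptions on the competing law.

The algebraic approach of \cite{AGG22} shows that there is a real difficulty. There it is observed that $\PSO(X)$ is a right ideal of $A_1$, so that it has two generators by Stafford's theorem. For the Gaussian law one generator is enough, but $\PSO(H_3(N))$ and $\PSO(H_4(N))$ are not principal. Berest and Goldberg \cite{BG26} have since computed the obstruction to principality for the annihilator of any holonomic function on a curve. For a solution of a first order equation, a single complex zero already prevents principality. Moreover, any two laws on the line with holonomic densities share a non-zero Stein operator \cite[Theorem 5.1]{AGG22}. So there may be no generator to choose, and an arbitrary choice may lose information. This suggests three questions, which to our knowledge have not been considered.
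\begin{itemize}
\item[(Q1)] Does $\PSO(X)$ always contain one operator that excludes every law excluded by the whole ideal?
\item[(Q2)] If so, how large must its order and degree be, and can its Stein equation be solved whenever that of the whole ideal can?
\item[(Q3)] Which targets have a characterising polynomial Stein operator, and of what least order?
\end{itemize}
A positive answer to (Q1) has to use behaviour at infinity. Near a generic point of the line, a differential equation of order $T$ has $T$ independent solutions, whereas an ideal containing an equation of order $r<T$ has at most $r$.

For (Q1), the answer is yes, for every law in every dimension. Let $\tau$ be the anti-automorphism of $A_d$ determined by
\begin{equation}\label{eq:tau}
\tau(x_i)=\partial_i+2x_i,\qquad \tau(\partial_i)=-2\partial_i-3x_i .
\end{equation}
If $G_1,G_2$ generate $\PSO(X)$, then $G_1\tau(G_1)+G_2\tau(G_2)$ is an operator of the required kind (Theorem \ref{thm:sos} and Corollary \ref{cor:one}). No assumption of holonomicity, smoothness or finite moments is made. In particular, $X$ has a characterising operator unless some other law satisfies all of its polynomial Stein identities.

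For (Q2), the answer depends on the dimension. The above construction at most doubles the total degree. When $d\ge2$ this cannot be improved for general right ideals, and there is no bound on the order in terms of the orders of the generators (Proposition \ref{prop:sharp}). When $d=1$ the order need not increase at all. By Theorem \ref{thm:line}, for every $T$ there is an explicit $S\in\PSO_T(X)$ such that
\[
S\,\Sch=\sum_{R\in\PSO_T(X)}R\,\Sch .
\]
This is an equality of ranges, with no closure taken. The same holds with the degree of the coefficients in place of the order. Thus, on the Schwartz class, every right ideal of $A_1$ has the range of a principal one.

For (Q3), these results reduce the problem to the study of the whole family $\PSO_T(X)$, where a different operator may be used at each point. In Theorem \ref{thm:first} we carry this out completely for densities on the line that have a first order polynomial Stein operator. For instance, the beta law with parameters $a,b$ has a characterising operator if and only if $a+b\ge1$, and the log-uniform law has none. The density proportional to $x^{2k}e^{-x^2/2}$ requires order exactly $2k+1$. In Proposition \ref{prop:H3} we show that $H_3(N)$ requires order exactly four, although it has a Stein operator of order three.

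Several ingredients come from elsewhere. The proof of Theorem \ref{thm:sos} combines the Fischer--Bargmann inner product, for which multiplication and differentiation are adjoint \cite{Bar61,Sha89}, with the positivity argument behind kernel Stein discrepancies \cite{CSG16,LLJ16}. The proof of Theorem \ref{thm:line} uses a staircase basis of an ideal, of the kind studied in \cite{BM84}, and the high-gain rescaling of control theory \cite{GHO92}. Control theory was applied to Stein operators in \cite{AGG23a}, for the different purpose of finding them.

\begin{rem}[\textbf{On test functions and competing laws}]
As $C_c^\infty(\R^d)$ is dense in $\Sch$, both definitions are unchanged if compactly supported test functions are used. Larger classes may impose moment conditions on $Y$, and our negative results refer to Definition \ref{def:char} as stated. We also assume no regularity of the law of $Y$. This matters: the operator $x\partial-(x^2-1)=(\partial-x)x$ lies in both $\PSO(N)$ and $\PSO(|N|)$. So the assertion of \cite[Proposition 4.3]{AGG22} that first order Gaussian Stein operators are characterising needs an additional hypothesis when the leading coefficient has a real zero. We do not use it.
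\end{rem}

\section{Auxiliary background}

\subsection{The Weyl algebra and tempered distributions}

Every $S\in A_d$ is uniquely a linear combination of monomials $x^\alpha\partial^\beta$. Its \emph{order}, \emph{degree} and \emph{total degree} are the largest values of $|\beta|$, $|\alpha|$ and $|\alpha|+|\beta|$ that occur. Products in $A_d$ are compositions, so $Sx$ is the operator $f\mapsto S(xf)$.

The formal adjoint $S^*$ acts on the space $\Sch'$ of real tempered distributions by $\langle S^*u,f\rangle=\langle u,Sf\rangle$. For $\Lambda\subseteq A_d$, let $\Lambda\Sch$ be the linear span of the functions $Rf$ with $R\in\Lambda$ and $f\in\Sch$, and put
\[
\Sol(\Lambda)=\{u\in\Sch' : R^*u=0\text{ for all }R\in\Lambda\}.
\]
This is the space of tempered distributions that vanish on $\Lambda\Sch$. It depends only on the right ideal generated by $\Lambda$. A family $\Lambda\subseteq\PSO(X)$ characterises $X$ precisely when the law of $X$ is the only probability measure in $\Sol(\Lambda)$. Since $A_d$ preserves $\Sch$, the set $\PSO(X)$ is a right ideal.

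\begin{thm}[\textbf{Stafford} \cite{Sta78}]\label{thm:stafford}
Every right ideal of $A_d$ is generated by two elements.
\end{thm}

\subsection{Distributional solutions on the line}\label{sec:dist}

In Section \ref{sec:least} we use the following standard facts; see \cite[Chapters II and III]{Hor90}. Let $L\in A_1$ have order at most $T$, and let $t\in\R$.
\begin{itemize}
\item[(D1)] If the leading coefficient of $L$ does not vanish at $t$, then every distribution annihilated by $L$ is an analytic function near $t$.
\item[(D2)] If $u$ has locally bounded weak derivatives up to order $T$, and $Lu=0$ off a finite set, then $Lu=0$.
\item[(D3)] Let $\alpha>-1$ be a non-integer and let $s$ be analytic near $t$. If $L$ annihilates $|x-t|^\alpha s(x)$ on one side of $t$, then it annihilates both $(x-t)_+^\alpha s(x)$ and $(t-x)_+^\alpha s(x)$ as distributions near $t$.
\item[(D4)] A distribution supported on a finite set is annihilated by a polynomial with no zeros outside that set.
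\end{itemize}
To see (D3), recall that the finite part distributions satisfy $\partial x_+^\gamma=\gamma x_+^{\gamma-1}$ and $x\,x_+^\gamma=x_+^{\gamma+1}$ for non-integer $\gamma$. The two images under $L$ are therefore $(x-t)_+^{\alpha-T}\tilde s$ and $(-1)^T(t-x)_+^{\alpha-T}\tilde s$ for one analytic function $\tilde s$. The hypothesis gives $\tilde s=0$.

\section{A single operator in arbitrary dimension}

\subsection{Twisted sums of squares}

The formulas \eqref{eq:tau} give $[\tau(x_i),\tau(\partial_i)]=1$, and images with different indices commute. They therefore define a linear map $\tau:A_d\to A_d$ with $\tau(1)=1$ and $\tau(R_1R_2)=\tau(R_2)\tau(R_1)$. This map preserves total degree.

\begin{thm}\label{thm:sos}
Let $R_1,\ldots,R_n\in A_d$ and put $S=\sum_{j=1}^nR_j\,\tau(R_j)$. Then
\[
\Sol(S)=\Sol(R_1,\ldots,R_n).
\]
In particular, every right ideal $I$ of $A_d$ contains an operator $S$ with $\Sol(S)=\Sol(I)$.
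\end{thm}

\begin{cor}\label{cor:one}
Let $X$ be any random vector in $\R^d$.
\begin{itemize}
\item[(a)] Let $G_1,G_2$ generate $\PSO(X)$, and put $S=G_1\tau(G_1)+G_2\tau(G_2)$. Then, for every random vector $Y$, we have $S\in\PSO(Y)$ if and only if $\PSO(X)\subseteq\PSO(Y)$.
\item[(b)] $X$ has a characterising polynomial Stein operator if and only if $\PSO(X)$ characterises $X$.
\item[(c)] If the elements of $\PSO(X)$ of total degree at most $m$ jointly characterise $X$, then so does a single element of total degree at most $2m$.
\end{itemize}
\end{cor}

\begin{rem}
The ordinary sum of squares $\sum_jR_jR_j^*$ does not have this property. For $d=n=1$ and $R_1=\partial$, it admits the extra solution $u(x)=x$. The usual positivity argument fails because two tempered distributions cannot be paired in $L^2$.
\end{rem}

The next lemma supplies an inner product that is defined on all of $\Sch'$. Consider the Gaussian kernel
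\[
k(x,y)=\exp\bigl(-|x|^2-|y|^2+x\cdot y\bigr).
\]
It belongs to $\Sch(\R^{2d})$, so $Ku(x)=\langle u,k(x,\cdot)\rangle$ defines a linear map $K:\Sch'\to\Sch$.

\begin{lem}\label{lem:kernel}
Let $u\in\Sch'$ and $R\in A_d$. Then:
\begin{itemize}
\item[(a)] $KR^*u=\tau(R)Ku$;
\item[(b)] $\langle u,Ku\rangle\ge0$, with equality only if $u=0$.
\end{itemize}
\end{lem}

\begin{proof}
(a) We write a subscript for the variable in which an operator acts, and claim that $R_yk=\tau(R)_xk$. For the generators this is the pair of identities
\[
y_ik=(\partial_{x_i}+2x_i)k,\qquad \partial_{y_i}k=(x_i-2y_i)k=(-2\partial_{x_i}-3x_i)k.
\]
Operators in $x$ commute with operators in $y$. Hence, if the claim holds for $R$ and $R'$, then
\[
(RR')_yk=R_y\tau(R')_xk=\tau(R')_x\tau(R)_xk=\tau(RR')_xk.
\]
The claim follows, and $KR^*u(x)=\langle u,R_yk(x,\cdot)\rangle=\tau(R)Ku(x)$.

(b) The functions $e^{-|x|^2-|y|^2}\sum_{j\le n}(x\cdot y)^j/j!$ converge to $k$ locally uniformly with all derivatives. Each derivative is bounded, uniformly in $n$, by a polynomial times $e^{-(|x|^2+|y|^2)/2}$. So the convergence holds in $\Sch(\R^{2d})$, and
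\[
\langle u,Ku\rangle=\langle u\otimes u,k\rangle=\sum_{\alpha\in\N_0^d}\frac{1}{\alpha!}\bigl\langle u,x^\alpha e^{-|x|^2}\bigr\rangle^2 .
\]
The functions $x^\alpha e^{-|x|^2}$ have the same span as the dilated Hermite functions, and this span is dense in $\Sch$. The sum therefore vanishes only if $u=0$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:sos} and Corollary \ref{cor:one}]
The operator $S$ lies in the right ideal generated by the $R_j$, so $\Sol(R_1,\ldots,R_n)\subseteq\Sol(S)$. For any $u\in\Sch'$, part (a) of Lemma \ref{lem:kernel} gives
\begin{equation}\label{eq:energy}
\langle S^*u,Ku\rangle=\sum_{j=1}^n\langle R_j^*u,\tau(R_j)Ku\rangle=\sum_{j=1}^n\langle R_j^*u,KR_j^*u\rangle .
\end{equation}
If $S^*u=0$, then part (b) of the lemma forces $R_j^*u=0$ for every $j$. The statement about ideals follows by taking two generators, as in Theorem \ref{thm:stafford}.

Taking $I=\PSO(X)$ gives parts (a) and (b) of the corollary. For part (c), let the $R_j$ be a basis of the finite dimensional space of Stein operators of total degree at most $m$.
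\end{proof}

\begin{rem}
If $u$ is the law of $Y$, the right side of \eqref{eq:energy} is the squared kernel Stein discrepancy built from $k$ and the vector of operators $(R_1,\ldots,R_n)$. The identity says that it equals $\E[Sf(Y)]$ for the single scalar test function $f(x)=\E[k(x,Y)]$.
\end{rem}

\begin{ex}
(a) Let $X$ have density $p=re^q$ on $\R^d$, where $r\ge0$ and $q$ are polynomials. Put $D_i=e^q\partial_ie^{-q}\in A_d$, and choose $\alpha$ such that $\partial^\alpha r$ is a non-zero constant $c$. The operators $D_iD^\alpha$, $1\le i\le d$, and $c-rD^\alpha$ annihilate $p$. If they annihilate $u$, then $D^\alpha u=\lambda e^q$ for a constant $\lambda$, and so $cu=\lambda p$. Hence $X$ has a characterising polynomial Stein operator, whatever the zero set of $r$.

This covers the unordered eigenvalues of the Gaussian unitary ensemble with $d\ge2$, for which $r$ is a multiple of $\prod_{i<j}(x_i-x_j)^2$. No operator of order at most two can characterise this law. Indeed, $p\mathbf 1_{\{x_1<\cdots<x_d\}}$ has locally bounded second weak derivatives, and so it satisfies every second order equation that $p$ does.

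\smallskip
\noindent(b) Let $X$ be a Haar distributed unitary matrix, viewed in $\CC^{n\times n}=\R^{2n^2}$. Take the real and imaginary parts of the entries of $\overline Z^{\mathsf T}Z-\mathrm{Id}$, and the vector fields of the flows $Z\mapsto e^{tB}Z$ with $B$ skew-Hermitian. These are Stein operators of total degree two. They force a law to be carried by the unitary group and to be left invariant. So one scalar operator of total degree at most four characterises Haar measure among all laws on matrices, for every $n$.
\end{ex}

\subsection{The cost in order and degree}

The following ideals have generators of order zero and total degree $m$. They show that the doubling in Theorem \ref{thm:sos} is necessary in general.

\begin{prop}\label{prop:sharp}
Let $d\ge2$, $m\ge1$ and $I=\sum_{|\alpha|=m}x^\alpha A_d$. Every $S\in I$ with $\Sol(S)=\Sol(I)$ has order at least $m$ and total degree at least $2m$.
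\end{prop}

\begin{proof}
Let $E_n$ be the span of the distributions $\partial^\gamma\delta_0$ with $|\gamma|\le n$. Then $\Sol(I)=E_{m-1}$, which is finite dimensional. Every monomial $x^\alpha\partial^\beta$ of $S$ has $|\alpha|\ge m$, so it suffices to show that one of them has $|\beta|\ge m$.

If none does, then $S^*$ maps $E_n$ into $E_{n-1}$ for every $n\ge1$. Hence
\[
\dim\Sol(S)\ge\dim E_n-\dim E_{n-1}=\binom{n+d-1}{d-1}.
\]
This is unbounded in $n$ because $d\ge2$, which is a contradiction.
\end{proof}

\section{A single operator of the same order on the line}\label{sec:line}

From now on $d=1$. Here the obstruction of Proposition \ref{prop:sharp} disappears, and we can also solve the Stein equation exactly.

\begin{thm}\label{thm:line}
Let $I$ be a right ideal of $A_1$.
\begin{itemize}
\item[(a)] Let $T\ge0$, and let $I_T$ be the set of elements of $I$ of order at most $T$. There is $S\in I_T$ with $S\Sch=I_T\Sch$.
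\item[(b)] Let $m\ge0$, and let $I^{(m)}$ be the set of elements of $I$ of degree at most $m$. There is $S\in I^{(m)}$ with $S\Sch=I^{(m)}\Sch$.
\item[(c)] There is $S\in I$ with $S\Sch=I\Sch$.
\end{itemize}
\end{thm}

Families with the same range have the same space $\Sol$, which gives the following consequence.

\begin{cor}\label{cor:line}
A real random variable $X$ has a characterising polynomial Stein operator of order at most $T$ if and only if $\PSO_T(X)$ characterises $X$. The corresponding statement holds for operators of degree at most $m$.
\end{cor}

\begin{rem}
Part (a) may increase the degree, and part (b) may increase the order. For $d\ge2$, Theorem \ref{thm:sos} and the Hahn--Banach theorem give $S\in I$ such that $S\Sch$ is dense in $I\Sch$. We do not know whether part (c) holds for $d\ge2$.
\end{rem}

The analytic part of the proof is contained in the following lemma.

\begin{lem}\label{lem:ode}
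Let $B(x)$ be an $n\times n$ matrix of complex polynomials, and let $\Delta(x)$ be a diagonal matrix of powers of $x$. Suppose that
\begin{equation}\label{eq:gain}
\Delta(x)^{-1}B(x)\Delta(x)=x^\ell\bigl(Q+O(1/|x|)\bigr),\qquad |x|\to\infty,
\end{equation}
where $\ell\ge1$ is odd and all eigenvalues of the constant matrix $Q$ have negative real part. If $v\in\Sch(\R;\CC^n)$, then every solution of $g'=Bg+v$ on $\R$ belongs to $\Sch(\R;\CC^n)$.
\end{lem}

\begin{proof}
For $|x|\ge1$ put $z=\Delta^{-1}g$ and $w=\Delta^{-1}v$. Since $\Delta^{-1}\Delta'=O(1/|x|)$, we have
\[
z'=x^\ell\bigl(Q+O(1/|x|)\bigr)z+w.
\]
Choose a Hermitian inner product such that $\mathrm{Re}\langle Q\zeta,\zeta\rangle\le-c|\zeta|^2$ for some $c>0$ and all $\zeta$. A Jordan basis of $Q$, rescaled to make the off-diagonal entries small, provides one. For $x\ge x_0$, with $x_0$ large,
\[
(|z|^2)'\le-2|z|^2+2|z||w|\le-|z|^2+|w|^2 .
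\]
Therefore
\[
|z(x)|^2\le e^{x_0-x}|z(x_0)|^2+\int_{x_0}^xe^{t-x}|w(t)|^2\,dt,
\]
which decays faster than any power as $x\to+\infty$. As $\ell$ is odd, $z(-x)$ satisfies an equation of the same form, so the same holds at $-\infty$. Thus $g$ decays faster than any power. So does each derivative, by repeated differentiation of $g'=Bg+v$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:line}]
(a) If $I_T=\{0\}$, take $S=0$. Otherwise let $r$ be the least order of a non-zero element of $I$, and put $n=T-r$.

\smallskip
\noindent\emph{Step 1: generators and relations.} Let $0\le j\le n$. The coefficients of $\partial^{r+j}$ in the elements of $I_{r+j}$ form a non-zero ideal of $\R[x]$. Let $a_j$ be its monic generator, and choose $R_j\in I_{r+j}$ with this coefficient. Subtracting leading terms shows, by induction on $j$, that
\[
I_{r+j}=\sum_{i=0}^jR_i\,\R[x].
\]
In particular $I_T\Sch=\sum_{i=0}^nR_i\Sch$. If $n=0$ we may take $S=R_0$, so assume $n\ge1$. Since $R_j\partial\in I_{r+j+1}$, there are polynomials $c_{ij}$ with
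\begin{equation}\label{eq:rel}
R_j\partial=\sum_{i=0}^{j+1}R_i\,c_{ij},\qquad 0\le j<n.
\end{equation}
Comparing leading coefficients shows that $\beta_j:=c_{j+1,j}$ equals $a_j/a_{j+1}$, and so is monic. We set $c_{ij}=0$ for $i>j+1$ and write $C=(c_{ij})_{0\le i,j<n}$.

\smallskip
\noindent\emph{Step 2: the operator.} Choose a positive integer $\ell\equiv1\pmod4$ that exceeds the degree of every $c_{ij}$. Define $e_0>e_1>\cdots>e_n=0$ by $e_j=e_{j+1}+\ell-\deg\beta_j$, and put
\begin{equation}\label{eq:S}
S=\sum_{i=0}^nR_i\,b_i\in I_T,\qquad b_i(x)=\binom ni x^{e_i}.
\end{equation}
Note that $b_n=1$.

\smallskip
\noindent\emph{Step 3: reduction to a non-singular system.} Let $h=\sum_{i=0}^nR_iu_i$ with $u_i\in\Sch$. We seek a solution of $Sf=h$ of the form
\[
f=u_n+\beta_{n-1}g_{n-1},\qquad g=(g_0,\ldots,g_{n-1})\in\Sch^n.
\]
Applying \eqref{eq:rel} to $g_j$ and summing over $j$ gives
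\[
R_n(\beta_{n-1}g_{n-1})=\sum_{i<n}R_i\bigl(g_i'-(Cg)_i\bigr).
\]
Hence
\[
Sf=R_nu_n+\sum_{i<n}R_i\bigl(g_i'-(Cg)_i+b_if\bigr).
\]
It follows that $Sf=h$ as soon as
\begin{equation}\label{eq:system}
g'=Bg+v,\qquad B_{ij}=c_{ij}-b_i\beta_{n-1}\mathbf 1_{\{j=n-1\}},\qquad v_i=u_i-b_iu_n .
\end{equation}
This system has no singular points on $\R$, whatever the zeros of the $a_j$. It therefore has a global smooth real solution $g$, and it remains to prove that $g\in\Sch^n$.

\smallskip
\noindent\emph{Step 4: decay.} Let $\Delta=\mathrm{diag}(x^{e_0},\ldots,x^{e_{n-1}})$. The $(i,j)$ entry of $\Delta^{-1}B\Delta$ is the Laurent polynomial $B_{ij}x^{e_j-e_i}$. There are three kinds of contribution:
\begin{align*}
c_{ij}\,x^{e_j-e_i}&=O(|x|^{\ell-1}) &&(i\le j),\\
\beta_j\,x^{e_j-e_{j+1}}&=x^\ell+O(|x|^{\ell-1}) &&(i=j+1),\\
-b_i\beta_{n-1}\,x^{e_{n-1}-e_i}&=-\tbinom ni x^\ell+O(|x|^{\ell-1}) &&(j=n-1).
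\end{align*}
Thus \eqref{eq:gain} holds, also for complex $x$, where $Q$ has ones on the subdiagonal, last column $\bigl(-\binom ni\bigr)_{0\le i<n}$, and zeros elsewhere. This is the companion matrix of $(\lambda+1)^n$. Lemma \ref{lem:ode} gives $g\in\Sch^n$, which proves (a).

\smallskip
\noindent(b) Write operators as $\sum_jx^jp_j(\partial)$, and regard the last non-zero $p_j$ as the leading coefficient. Right multiplication by $c(\partial)$ multiplies the leading coefficient by $c$. Right multiplication by $x$ preserves it and raises the degree by one. So the algebra of Steps 1--3 applies with $x$ and $\partial$ exchanged. The relations become $R_jx=\sum_iR_ic_{ij}(\partial)$, the operator is $S=\sum_iR_ib_i(\partial)$, and \eqref{eq:system} becomes
\[
xg=B(\partial)g+v .
\]
With $\widehat g(\xi)=\int e^{-\Ci x\xi}g(x)\,dx$, this is equivalent to
\[
\widehat g\,'(\xi)=-\Ci B(\Ci\xi)\,\widehat g(\xi)-\Ci\,\widehat v(\xi).
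\]
Since $-\Ci\cdot\Ci^\ell=1$, Step 4 shows that $-\Ci B(\Ci\xi)$ satisfies \eqref{eq:gain} with $Q$ replaced by $\Delta(\Ci)Q\Delta(\Ci)^{-1}$. Lemma \ref{lem:ode} and Fourier inversion give a complex Schwartz solution $g$. Its real part is the solution we need.

\smallskip
\noindent(c) Apply (a) with $T$ so large that $I_T$ contains generators of $I$.
\end{proof}

\section{The least order of a characterising operator}\label{sec:least}

For a target with density $p$, let
\[
\mathcal L_T=\{L\in A_1: L\text{ has order at most }T\text{ and }Lp=0\text{ in }\Sch'\}.
\]
These are the adjoints of the elements of $\PSO_T(X)$. By Corollary \ref{cor:line}, we have to decide whether they have another probability measure as a common solution.

\subsection{Densities with a first order Stein operator}

Suppose that there are a real rational function $\rho$ and a finite set $E\subset\R$, containing the real poles of $\rho$, such that
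\begin{equation}\label{eq:score}
p'=\rho p\quad\text{on }\R\setminus E.
\end{equation}
These are exactly the densities with a polynomial Stein operator of order one. Indeed, $a\partial+b\in\PSO(X)$ means that $(ap)'=bp$, which gives \eqref{eq:score}. The converse follows by clearing denominators and using (D4).

For $t\in\R$ and $k\in\N_0$, put $m(t)=k$ if $\rho(x)-k/(x-t)$ is regular at $t$ and $p$ agrees almost everywhere near $t$ with an analytic function. Put $m(t)=\infty$ if there is no such $k$. Then $m=0$ outside $E$, and so
\[
Z_T=\{t\in\R:m(t)\ge T\}
\]
is finite for $T\ge1$. Near a point with $m(t)=k$, the analytic solutions of $w'=\rho w$ are the multiples of $(x-t)^ks(x)$, for an analytic $s$ with $s(t)\ne0$. Hence the analytic solutions on each connected component $J$ of $\R\setminus Z_T$ form a one dimensional space. We call $J$ \emph{admissible} if this space contains a probability density on $J$. That density, extended by zero, is denoted by $w_J$. Finally, let $P$ be the set of real simple poles of $\rho$ with residue $-1$.

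\begin{thm}\label{thm:first}
Let $X$ have a density satisfying \eqref{eq:score}, and let $T\ge1$.
\begin{itemize}
\item[(a)] The probability measures in $\Sol(\PSO_T(X))$ are exactly the convex combinations of the laws $w_J(x)\,dx$, with $J$ admissible, and the point masses $\delta_t$, with $t\in P$.
\item[(b)] $X$ has a characterising polynomial Stein operator of order at most $T$ if and only if $P$ is empty and $\R\setminus Z_T$ has exactly one admissible component.
\end{itemize}
\end{thm}

\begin{proof}
(a) \emph{Step 1: the listed measures are solutions.} Let $L\in\mathcal L_T$. There is a rational function $\lambda$ such that $Lw=\lambda w$ for every local holomorphic solution of $w'=\rho w$. As $p$ is non-zero on some interval, $\lambda=0$. So $Lw_J$ vanishes except possibly at the finite endpoints of $J$. Let $t$ be such an endpoint, say the left one.

If $\rho$ has a pole of order $e\ge2$ at $t$, then $\log w_J(x)\sim c(x-t)^{1-e}$ as $x\downarrow t$, with $c\ne0$. Integrability forces $c<0$. The derivatives of $w_J$ are rational multiples of $w_J$, so they all tend to zero at $t$, and (D2) applies.

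Otherwise $w_J=(x-t)_+^\alpha s(x)$ near $t$, where $\alpha>-1$ is the residue of $\rho$ and $s$ is analytic and non-zero. If $\alpha$ is not an integer, (D3) applies. If $\alpha$ is an integer and $\alpha\ge T$, (D2) applies. If $\alpha$ is an integer and $\alpha<T$, then $p$ is not analytic at $t$, because $t\in Z_T$. Thus, near $t$,
\[
p=\bigl(c_-\mathbf 1_{\{x<t\}}+c_+\mathbf 1_{\{x>t\}}\bigr)(x-t)^\alpha s(x),\qquad c_-\ne c_+ .
\]
Then $w_J$ is locally a linear combination of $p$ and the analytic solution $(x-t)^\alpha s(x)$, and $L$ annihilates both. In every case $Lw_J=0$.

If $t\in P$, there is a local meromorphic solution $s(x)/(x-t)$ with $s(t)\ne0$. Its distributional boundary values from the upper and lower half-planes are annihilated by $L$. They differ by a non-zero multiple of $\delta_t$, and so $L\delta_t=0$.

\smallskip
\noindent\emph{Step 2: a solution away from $Z_T$.} Let $\nu$ be a probability measure annihilated by $\mathcal L_T$. We use the following observation. Suppose that $L$ has order at most $T$ and rational coefficients regular at $t$, and that $Lp=0$ both near $t$ and off a finite set. By clearing denominators and using (D4), we find a polynomial $q$ with $q(t)\ne0$ and $qL\in\mathcal L_T$. Hence $L\nu=0$ near $t$.

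For $t\notin Z_T$ and $k=m(t)<T$, the observation applies to
\[
L=\Bigl(\partial-\rho+\frac{k}{x-t}\Bigr)^{k+1},
\]
since locally $L=s\,\partial^{k+1}s^{-1}$, where $(x-t)^ks$ is a non-zero solution of $w'=\rho w$. By (D1), $\nu$ is analytic near $t$. Outside $E$ we have $k=0$, and so $\nu'=\rho\nu$ there. On each component $J$, the measure $\nu$ is therefore a non-negative integrable analytic solution. It follows that
\[
\nu=\sum_{J\text{ admissible}}c_J\,w_J(x)\,dx+\sum_{t\in Z_T}c_t\delta_t,\qquad c_J,c_t\ge0 .
\]

\smallskip
\noindent\emph{Step 3: the atoms.} Suppose that $c_t>0$. By Step 1 and locality, $\mathcal L_T$ annihilates $\delta_t$. Let $e$ be the larger of $1$ and the order of the pole of $\rho$ at $t$. Put $a=(x-t)^e$ and
\[
L=a\partial-a\rho=\partial a-(a'+a\rho).
\]
On each side of $t$, the density $p$ is $O(|x-t|^\alpha)$ for some $\alpha>-1$. So $ap$ extends continuously by zero at $t$, and its classical derivative $(a'+a\rho)p$ is locally integrable. Thus $Lp=0$ near $t$. The observation of Step 2, applied to $\delta_t$, gives
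\[
0=L\delta_t=-(a'+a\rho)(t)\,\delta_t .
\]
If $e\ge2$, then $a'(t)=0$ and $(a\rho)(t)\ne0$, which is impossible. Hence $e=1$ and the residue of $\rho$ at $t$ is $-1$. That is, $t\in P$.

\smallskip
\noindent(b) Applying (a) to the law of $X$ shows that at least one component is admissible. The claim now follows from (a) and Corollary \ref{cor:line}.
\end{proof}

\begin{ex}
(a) For the beta density proportional to $x^{a-1}(1-x)^{b-1}$ on $(0,1)$, with $a,b>0$, we have $P=\emptyset$ and $Z_T=\{0,1\}$ for all $T$. On the unbounded components, the solutions behave like $|x|^{a+b-2}$ at infinity. So there is a characterising operator if and only if $a+b\ge1$, and order one then suffices. For $a+b<1$, the density proportional to $x^{a-1}(x-1)^{b-1}$ on $(1,\infty)$ satisfies every polynomial Stein identity of the beta law. It has infinite mean, so it is excluded from characterisations that assume a finite mean or support in $[0,1]$.

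\smallskip
\noindent(b) For the log-uniform density proportional to $1/x$ on $(a,b)$, with $0<a<b$, we have $P=\{0\}$. Its polynomial Stein operators are all Stein operators for the constant $0$, and so none is characterising.

\smallskip
\noindent(c) Let $p(x)=r(x)e^{-x^2/2}$, with $r\ge0$ a polynomial. Then $P=\emptyset$, the set $Z_T$ consists of the real zeros of $r$ of multiplicity at least $T$, and every component is admissible. The least order of a characterising operator is therefore one more than the largest multiplicity of a real zero, and is one if there are no real zeros. In particular, it cannot be bounded in terms of the least order of a non-zero Stein operator.
\end{ex}

\subsection{The target $H_3(N)$}

We end with $H_3(N)=N^3-3N$, the first target shown in \cite{AGG22} to have a non-principal ideal. Gaunt \cite[Proposition 2.4]{Gau19} proved that it has the Stein operator
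\[
\Gamma=x-6\partial-99x\partial^2+27(8-x^2)\partial^3+486x\partial^4+486(x^2-4)\partial^5 .
\]
Operators of orders three and four were found in \cite{AGG23a}. In \cite{AGG23b}, the operator $\Gamma$ and a fourth order operator were shown to be characterising under moment assumptions. Put
\begin{align*}
U&=290x-x^3+(528x^2-1560)\partial+(243x^3-1404x)\partial^2+27(x^2-4)(x^2-20)\partial^3,\\
V&=x^2-6-234x\partial+(720-162x^2)\partial^2+(918x-27x^3)\partial^3+810(x^2-4)\partial^4 .
\end{align*}
The next result, proved in Appendix \ref{app}, shows the mechanism of Theorem \ref{thm:line} in the case $n=1$.

\begin{prop}\label{prop:H3}
The fourth order operator $V+Ux$ is a characterising polynomial Stein operator for $H_3(N)$. The operators of order at most three do not characterise $H_3(N)$, even jointly and among laws with all moments finite.
\end{prop}

\appendix
\section{Further proofs}\label{app}

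\noindent\textbf{Proof of Proposition \ref{prop:H3}.}
\emph{The fourth order operator.} Using $\partial^jx=x\partial^j+j\partial^{j-1}$, one checks that
\[
30\,U\partial=Ux+V(x^2-20),\qquad 50\,\Gamma=30\,V\partial+Vx+U .
\]
For $u\in\Sch'$ put $a=U^*u$ and $b=V^*u$. Taking adjoints gives
\begin{equation}\label{eq:ab}
-30a'=xa+(x^2-20)b,\qquad 50\,\Gamma^*u=-30b'+xb+a .
\end{equation}
If $\Gamma^*u=0$, eliminating $a$ yields $18b''=b$. Since $b$ is tempered, $b=0$, and then $a=0$. Thus $U$, $V$ and $V+Ux$ are Stein operators for $H_3(N)$.

Conversely, let $u$ be a probability measure with $(V+Ux)^*u=0$. Then $b=-xa$, and \eqref{eq:ab} gives $30a'=(x^3-21x)a$. So $a$ is a multiple of $\exp(x^4/120-7x^2/20)$. Since $a$ is tempered, $a=b=0$, and hence $\Gamma^*u=0$.

We now argue with characteristic functions as in \cite{AGG23b}, but in the sense of distributions, so that no moments are needed. The characteristic function $\psi$ of $u$ satisfies
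\[
t^3(27+486t^2)\psi''+(1+99t^2+486t^4)\psi'+(6t+216t^3+1944t^5)\psi=0,
\]
and is a classical solution for $t\ne0$ by (D1). The same holds for the characteristic function $\psi_0$ of $H_3(N)$, which is real. On either side of $0$, Abel's formula for the Wronskian gives
\[
(\psi/\psi_0)'(t)=c\,\exp\Bigl(\frac{1+o(1)}{54t^2}\Bigr),\qquad t\to0,
\]
with a constant $c$ and a real error term. As $\psi/\psi_0\to1$, we must have $c=0$. So $\psi=\psi_0$ near $0$, and then everywhere, by uniqueness for the equation on each half-line.

\smallskip
\noindent\emph{Operators of order at most three.} Let $\phi$ be the standard Gaussian density. For $|x|<2$, let $\xi_1<\xi_2<\xi_3$ be the roots of $\xi^3-3\xi=x$, and put $w_j=\phi(\xi_j)\xi_j'$. Then $w_1,w_3>0>w_2$. The function $w_1$ extends analytically and positively to $(-\infty,2)$, and $w_3$ to $(-2,\infty)$. The density of $H_3(N)$ is
\[
p=w_1\mathbf 1_{(-\infty,2)}-w_2\mathbf 1_{(-2,2)}+w_3\mathbf 1_{(-2,\infty)} .
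\]
The roots $\xi_1,\xi_2$ meet in a square root branch point at $x=2$, and become a complex conjugate pair for $x>2$. Hence
\[
w_1=F+(2-x)^{-1/2}G,\qquad w_2=F-(2-x)^{-1/2}G,
\]
where $F$ and $G$ extend to real analytic functions on $(-2,\infty)$.

Let $L\in\mathcal L_3$. It annihilates $w_1$ and $w_3$, by analytic continuation from $x<-2$ and $x>2$. It therefore annihilates $w_2$ and $F$ as well. By (D3), it annihilates $(2-x)_+^{-1/2}G$ and $(x-2)_+^{-1/2}G$ on $(-2,\infty)$.

In particular, $w_3$, $F$ and $(x-2)^{-1/2}G$ are solutions of $U^*w=0$ on $(2,\infty)$. By Abel's formula, their Wronskian $W$, which is analytic there, satisfies
\[
27(x^2-4)(x^2-20)\,W'=(2484x-81x^3)\,W .
\]
At $x_0=\sqrt{20}$ the left side vanishes, while $2484x_0-81x_0^3=864x_0\ne0$. So $W(x_0)=0$, and there is a real triple $(\alpha,\beta,\gamma)\ne(0,0,0)$ such that
\[
g=\alpha w_3+\beta F+\gamma(x-2)^{-1/2}G
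\]
satisfies $g(x_0)=g'(x_0)=g''(x_0)=0$. Changing signs if necessary, we assume that $\gamma G(2)\ge0$. Define
\[
\eta=\begin{cases}\beta w_1,&x<2,\\ \beta F+\gamma(x-2)^{-1/2}G,&2<x<x_0,\\ -\alpha w_3,&x>x_0.\end{cases}
\]
Near $2$ we have $\eta=\beta F+\beta(2-x)_+^{-1/2}G+\gamma(x-2)_+^{-1/2}G$, and $L$ annihilates each term. Near $x_0$ we have $\eta=-\alpha w_3+g\mathbf 1_{\{x<x_0\}}$, to which (D2) applies. Hence $L\eta=0$ for every $L\in\mathcal L_3$.

The function $\eta$ is non-zero, because $(\alpha,\beta,\gamma)\ne(0,0,0)$. It is bounded near $-2$, where $p$ is unbounded, so it is not a multiple of $p$. Outside $[2,x_0]$ we have $|\eta|\le(|\alpha|+|\beta|)p$. On $(2,x_0)$, the function $\eta$ is integrable and bounded below, and $p$ is bounded away from zero. Therefore $p+\varepsilon\eta\ge p/2$ for small $\varepsilon>0$. After normalisation, $p+\varepsilon\eta$ is a probability density different from $p$, with all moments finite, that is annihilated by every element of $\mathcal L_3$. \hfill$\Box$

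\begin{thebibliography}{AGG23b}

\bibitem[AGG22]{AGG22}
\textsc{Azmoodeh, E., Gasbarra, D., Gaunt, R. E.} (2022)
Polynomial Stein operators: a noncommutative algebra perspective. arXiv:2212.07321.

\bibitem[AGG23a]{AGG23a}
\textsc{Azmoodeh, E., Gasbarra, D., Gaunt, R. E.} (2023)
On algebraic Stein operators for Gaussian polynomials. \emph{Bernoulli} \textbf{29}, 350--376.

\bibitem[AGG23b]{AGG23b}
\textsc{Azmoodeh, E., Gasbarra, D., Gaunt, R. E.} (2023)
An asymptotic approach to proving sufficiency of Stein characterisations. \emph{ALEA Lat. Am. J. Probab. Math. Stat.} \textbf{20}, 127--152.

\bibitem[Bar61]{Bar61}
\textsc{Bargmann, V.} (1961)
On a Hilbert space of analytic functions and an associated integral transform, Part I. \emph{Comm. Pure Appl. Math.} \textbf{14}, 187--214.

\bibitem[BG26]{BG26}
\textsc{Berest, Y., Goldberg, I.} (2026)
Strongly holonomic functions on curves. arXiv:2611.29063.

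\bibitem[BM84]{BM84}
\textsc{Brian\c{c}on, J., Maisonobe, Ph.} (1984)
Id\'eaux de germes d'op\'erateurs diff\'erentiels \`a une variable. \emph{Enseign. Math.} \textbf{30}, 7--38.

\bibitem[CSG16]{CSG16}
\textsc{Chwialkowski, K., Strathmann, H., Gretton, A.} (2016)
A kernel test of goodness of fit. \emph{Proc. Mach. Learn. Res.} \textbf{48}, 2606--2615.

\bibitem[Gau19]{Gau19}
\textsc{Gaunt, R. E.} (2019)
Stein operators for variables form the third and fourth Wiener chaoses. \emph{Statist. Probab. Lett.} \textbf{145}, 118--126. arXiv:1805.08830.

\bibitem[GHO92]{GHO92}
\textsc{Gauthier, J. P., Hammouri, H., Othman, S.} (1992)
A simple observer for nonlinear systems: applications to bioreactors. \emph{IEEE Trans. Automat. Control} \textbf{37}, 875--880.

\bibitem[H\"or90]{Hor90}
\textsc{H\"ormander, L.} (1990)
\emph{The Analysis of Linear Partial Differential Operators I}. Second edition. Springer.

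\bibitem[LRS17]{LRS17}
\textsc{Ley, C., Reinert, G., Swan, Y.} (2017)
Stein's method for comparison of univariate distributions. \emph{Probab. Surv.} \textbf{14}, 1--52.

\bibitem[LLJ16]{LLJ16}
\textsc{Liu, Q., Lee, J. D., Jordan, M. I.} (2016)
A kernelized Stein discrepancy for goodness-of-fit tests. \emph{Proc. Mach. Learn. Res.} \textbf{48}, 276--284.

\bibitem[Sha89]{Sha89}
\textsc{Shapiro, H. S.} (1989)
An algebraic theorem of E. Fischer, and the holomorphic Goursat problem. \emph{Bull. London Math. Soc.} \textbf{21}, 513--537.

\bibitem[Sta78]{Sta78}
\textsc{Stafford, J. T.} (1978)
Module structure of Weyl algebras. \emph{J. London Math. Soc.} (2) \textbf{18}, 429--442.

\bibitem[Ste72]{Ste72}
\textsc{Stein, C.} (1972)
A bound for the error in the normal approximation to the distribution of a sum of dependent random variables. In \emph{Proc. Sixth Berkeley Symp. Math. Statist. Probab.}, vol.~2, University of California Press, 583--602.

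\end{thebibliography}
\end{document}
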